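# Optimal Error Constants for Quasimonotone Bilevel Variational Inequalities with a Nearly Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel variational inequalities whose lower-level mapping is Lipschitz, sequentially weakly continuous and quasimonotone, and whose upper-level mapping is Lipschitz and strongly monotone. Ogbuisi and Shehu proved that an inertial relaxed Tseng method converges strongly when the bilevel solution is a Minty solution of the lower level. We assume only that the solution lies within distance $\delta$ of the Minty set, and we bound the asymptotic error of their method by an explicit quantity $R$ of order $\sqrt\delta$. In a separable infinite-dimensional Hilbert space, we then find the least multiple of $R$ that can be guaranteed by any deterministic or randomized method that knows $\delta$ and evaluates the lower-level mapping at points. It is $R$ for methods that still converge under the original hypothesis. For unrestricted methods it is $R/\sqrt2$ in general, $R/2$ for gradient upper levels, and $R$ again if weak continuity is dropped.

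**Keywords.** Asymptotic error; Bilevel variational inequality; Lower bound; Minty solution; Quasimonotone mapping.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,F:H\to H$ are continuous. The solution set and the Minty solution set of the lower level are

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad S_D=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

We consider the bilevel problem

$$\text{find }\hat x\in VI(C,A)\text{ with }\langle F\hat x,x-\hat x\rangle\ge0\quad\forall x\in VI(C,A).\tag{1.1}$$

Here $F$ is $\lambda$-strongly monotone and $L_2$-Lipschitz, so there is at most one solution. We put $\kappa=L_2/\lambda$. The set $S_D$ is a closed convex subset of $VI(C,A)$. The two sets agree for pseudomonotone $A$ [7], but they can differ for quasimonotone $A$ [16].

Thong and Hieu [11] and Thong et al. [12] solved (1.1) for pseudomonotone $A$, and complexity guarantees are available for monotone lower levels [6]. Liu and Yang [9] treated single-level quasimonotone problems by an adaptive version of Tseng's method [14]. Ogbuisi and Shehu [10] combined that scheme with inertia, relaxation and Yamada's hybrid steepest descent step [15].

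**Algorithm 1.1** ([10, Algorithm 3.1]). **Initialization:** Fix $\theta,\tau_1>0$, $\mu\in(0,1)$, $\beta\in(0,1]$, $\gamma\in(0,2\lambda/L_2^2)$ and $x_0,x_1\in H$. Let $\rho_n\ge0$ be summable, let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $0<\varepsilon_n=o(\alpha_n)$.

**Step 1.** $w_n=x_n+\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}(x_n-x_{n-1})$.

**Step 2.** $y_n=P_C(w_n-\tau_nAw_n)$.

**Step 3.** $z_n=(1-\beta)w_n+\beta(y_n+\tau_n(Aw_n-Ay_n))$.

**Step 4.** $x_{n+1}=z_n-\alpha_n\gamma Fz_n$ and $\tau_{n+1}=\min\{\mu\|w_n-y_n\|/\|Aw_n-Ay_n\|,\ \tau_n+\rho_n\}$.

Quotients with zero denominator are read as $+\infty$. Step 2 is printed in [10] with $Ax_n$; we use $Aw_n$, as the proofs there do.

Theorem 3.1 of [10] gives $x_n\to\hat x$ for Lipschitz, sequentially weakly continuous, quasimonotone $A$, provided that $\hat x\in S_D$. This last hypothesis concerns the position of the unknown solution. We ask what can be achieved when it holds only approximately, that is, when $\operatorname{dist}(\hat x,S_D)\le\delta$.

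The closest lower bounds known to us answer different questions. Zhang et al. [17], building on [4], showed that zero-respecting first-order methods cannot approximate the optimal value of convex simple bilevel problems within a prescribed number of steps. Their hard problem depends on that number, so it does not restrict the limit of the iterates. Bolte et al. [3] proved geometric and computational hardness results for general bilevel programs. Ben-Artzi et al. [2] showed that various spectral and linear problems cannot be solved by a single limit process. We know of no earlier determination of the unavoidable limiting error in (1.1).

Let $p$ solve the variational inequality for $F$ on $S_D$, and set

$$\Delta=\frac{\delta\|Fp\|}{\lambda},\qquad R=\sqrt\Delta+(\kappa+2)\delta.\tag{1.2}$$

We prove that Algorithm 1.1 satisfies $\limsup\|x_n-\hat x\|\le R$. For separable infinite-dimensional $H$, we then compute the best multiple of $R$ that can be guaranteed, over all problems and condition numbers, by methods that know $C,F,\delta$ and evaluate $A$ at points.

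| Class of problems | Methods that converge whenever $\hat x\in S_D$ | All methods |
|---|---|---|
| Remaining hypotheses of [10] | $R$ | $R/\sqrt2$ |
| The same, with $F$ a gradient | $R$ | $R/2$ |
| Weak continuity of $A$ dropped | $R$ | $R$ |

Thus no method that keeps the conclusion of [10] improves on the constant of Algorithm 1.1. Theorem 3.2 gives the whole trade-off between the two columns. For affine $F$ with condition number at most $\kappa$, Theorem 3.3 shows that the square of the best constant is $\frac12-\frac1{2\pi\kappa}+O(\kappa^{-2})$.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $t_+=\max\{t,0\}$. For a nonempty closed convex set $K$, we denote by $\operatorname{sol}(K)$ the unique $u\in K$ with $\langle Fu,x-u\rangle\ge0$ for all $x\in K$.

**Definition 2.1.** The mapping $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. It is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

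**Definition 2.2.** A *method* is given $C,F,\lambda,L_2,\delta$ and a random seed. For $n=1,2,\dots$, it chooses $\xi_n\in H$ as a function of the seed and $A\xi_1,\dots,A\xi_{n-1}$. It then outputs $x_n\in H$ as a function of the seed and $A\xi_1,\dots,A\xi_n$. We require only that $\xi_n$ and $x_n$ be random variables for each $A$. The *asymptotic error* is $\limsup_n\mathbb E\|x_n-\hat x\|$.

An iteration with several evaluations per step, such as Algorithm 1.1, fits this definition by repeating its current iterate.

**Lemma 2.1** ([10, Lemmas 3.1 and 3.2]). *Let $A$ be Lipschitz and quasimonotone, and let $q\in S_D$. In Algorithm 1.1, $\tau_n$ has a positive limit, and there is $c>0$ such that, for all large $n$,*

$$\|z_n-q\|^2\le\|w_n-q\|^2-c\|w_n-y_n\|^2.$$

The next lemma is the demiclosedness argument of [9] and [10, Lemma 3.3]. We include a short proof.

**Lemma 2.2.** *Let $A$ be continuous, sequentially weakly continuous and quasimonotone. Suppose that $y_n\in C$, $y_n\rightharpoonup z$, and $\liminf\langle Ay_n,u-y_n\rangle\ge0$ for every $u\in C$. Then $z\in C$, and $z\in S_D$ or $Az=0$. In particular, $VI(C,A)=S_D\cup\{z\in C:Az=0\}$.*

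*Proof.* The set $C$ is weakly closed. Suppose that $Az\ne0$, and put $u_\epsilon=u+\epsilon Az$ for $u\in C$ and $\epsilon>0$. Since $\langle Ay_n,Az\rangle\to\|Az\|^2$, we have $\langle Ay_n,u_\epsilon-y_n\rangle>0$ for large $n$. Quasimonotonicity gives $\langle Au_\epsilon,u_\epsilon-z\rangle\ge0$ in the limit. Letting $\epsilon\to0$ shows that $z\in S_D$. For the last assertion, use constant sequences. □

**Lemma 2.3** (Kirszbraun [8]). *Let $(u_k)$ and $(f_k)$ be finite families in two Hilbert spaces, with $\|u_k-u_l\|\le\|f_k-f_l\|$ for all $k,l$. For every $f$ there is $u$ with $\|u-u_k\|\le\|f-f_k\|$ for all $k$.*

## 3. Main Results

We use the following conditions. For $\delta=0$ they are those of [10].

- **(A1$_\delta$)** Problem (1.1) has a solution $\hat x$, $S_D\ne\emptyset$, and $\operatorname{dist}(\hat x,S_D)\le\delta$.
- **(A2)** $A$ is Lipschitz continuous.
- **(A3)** $A$ is sequentially weakly continuous.
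- **(A4)** $A$ is quasimonotone on $H$.
- **(A5)** $F$ is $\lambda$-strongly monotone and $L_2$-Lipschitz continuous.

Put $p=\operatorname{sol}(S_D)$ and $q=P_{S_D}\hat x$, and define $\Delta,R$ by (1.2). Since $p\in VI(C,A)$,

$$\lambda\|p-\hat x\|^2\le\langle Fp,p-\hat x\rangle\le\langle Fp,q-\hat x\rangle\le\lambda\Delta.\tag{3.1}$$

In particular, $\hat x=p$ whenever $\hat x\in S_D$.

**Definition 3.1.** Let $0\le a\le b$. The pair $(a,b)$ is *attainable* on a class of problems if, for every $\delta>0$, some method has

- asymptotic error at most $bR$ on every problem of the class satisfying (A1$_\delta$), and
- asymptotic error at most $aR$ on those for which $\hat x\in S_D$.

In both bounds, $R$ is computed with the given $\delta$.

For separable $H$, our upper bounds come from the following method.

**Algorithm 3.1. Initialization:** Take $\delta>0$, $0\le a\le b$, and a dense sequence $(\xi_i)$ in $C$.

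**Step 1.** Put
$$C_n=\{x\in C:\langle A\xi_i,\xi_i-x\rangle\ge0\ \text{ for } i\le n\},\qquad p_n=\operatorname{sol}(C_n).$$
Define $\Delta_n,R_n$ by (1.2) with $p_n$ in place of $p$, and let $D_n=C_n\cap B(p_n,R_n)$.

**Step 2.** For $1\le k\le n$, put
$$Z_{k,n}=\{\xi_i\in B(p_n,R_n):i\le n,\ \|A\xi_i\|<1/k\},$$
$$K_{k,n}=\{x\in\overline{\operatorname{conv}}(D_n\cup Z_{k,n}):\operatorname{dist}(x,D_n)\le\delta\},\qquad u_{k,n}=\operatorname{sol}(K_{k,n}).$$
Also put $K_{n+1,n}=D_n$ and $u_{n+1,n}=\operatorname{sol}(D_n)=p_n$.

**Step 3.** Let $x_n$ be the projection of $p_n$ onto
$$W_n=B(p_n,aR_n)\cap\bigcap_{k=1}^nB(u_{k,n},bR_n).$$

**Remark 3.1.** Step 1 is a standard outer approximation; compare [5, 16]. Step 3 follows the idea of a central algorithm in information-based complexity [13]. Algorithm 3.1 searches exhaustively. Its purpose is to show that our lower bounds are exact, and we claim no rate for it.

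**Lemma 3.1.** *Assume (A1$_\delta$), (A2), (A4) and (A5). Then:*

*(a) $p_n\to p$.*

*(b) For $1\le k<l\le n+1$, with $u_k=u_{k,n}$,*

$$\langle Fu_k,u_k-u_l\rangle\le0,\qquad\langle Fu_l,u_l-u_k\rangle\le\lambda R_n^2.\tag{3.2}$$

*(c) If (A3) also holds, then $\min_{k\le n}\|u_{k,n}-\hat x\|\to0$.*

*Proof.* (a) By density and continuity, the closed convex sets $C_n$ decrease to $S_D$. Since $p\in C_n$,
$$\lambda\|p_n-p\|^2\le\langle Fp,p-p_n\rangle.$$
Thus $(p_n)$ is bounded. Its weak cluster points lie in $S_D$, so the right side has nonpositive upper limit.

(b) The first inequality holds because $K_{l,n}\subset K_{k,n}$. The point $u_k$ is within $\delta$ of $D_n\subset K_{l,n}$, so
$$\langle Fu_l,u_l-u_k\rangle\le\delta\|Fu_l\|.$$
Adding these two inequalities for $l=n+1$ gives $\|u_k-p_n\|^2\le\Delta_n$ for every $k$. Consequently
$$\delta\|Fu_l\|\le\lambda\bigl(\Delta_n+\kappa\delta\sqrt{\Delta_n}\bigr)\le\lambda R_n^2.$$

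(c) By (a) and (3.1), $B(p_n,R_n)$ contains $B(\hat x,\delta)$ for large $n$. In particular, $q\in D_n$ for large $n$. We first show that

$$\operatorname{dist}(\hat x,K_{k,n})\to0\quad\text{for each fixed }k.\tag{3.3}$$

This is clear if $\hat x\in S_D$. Otherwise $A\hat x=0$ by Lemma 2.2. Given $0<\epsilon<\delta$, choose $\xi_i$ with $\|\xi_i-\hat x\|<\epsilon$ and $\|A\xi_i\|<1/k$. Then $\xi_i\in Z_{k,n}$ for large $n$. The point of the segment $[q,\xi_i]$ at distance $\min\{\delta,\|\xi_i-q\|\}$ from $q$ belongs to $K_{k,n}$ and is within $2\epsilon$ of $\hat x$. This proves (3.3).

Next, for each $\epsilon>0$ there is $k$ such that, for all large $n$,

$$\langle F\hat x,x-\hat x\rangle\ge-\epsilon\quad\text{on }D_n\cup Z_{k,n}.\tag{3.4}$$

Otherwise there would be a bounded sequence in $C$ violating this inequality, whose terms either belong to sets $C_{n_i}$ with $n_i\to\infty$ or have $A$-values tending to zero. A weak cluster point would lie in $S_D$ or, by (A3), be a zero of $A$. In both cases it would lie in $VI(C,A)$ and contradict (1.1).

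Inequality (3.4) extends to $K_{k,n}$. Hence
$$\lambda\|u_{k,n}-\hat x\|^2\le\langle Fu_{k,n},u_{k,n}-\hat x\rangle+\epsilon\le\|Fu_{k,n}\|\operatorname{dist}(\hat x,K_{k,n})+\epsilon.$$
The points $u_{k,n}$ are uniformly bounded, so (3.3) proves (c). □

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, $W_n\ne\emptyset$ in each of the following cases:*

*(i) $b^2\ge\frac12+\bigl(\frac1{\sqrt2}-a\bigr)_+^2$;*

*(ii) $F$ is a gradient and $a+b\ge1$;*

*(iii) $F$ is affine, $a=b$, and $b^2\ge\frac12-\frac1{2\pi\kappa}$.*

*Proof.* Only (3.2) is used. After scaling, we may assume that $\lambda=R_n=1$.

(i) Adding the inequalities (3.2) gives $\|u_k-u_l\|\le1$. Let $(e_k)$ be orthonormal, and apply Lemma 2.3 with
$$f_k=e_k/\sqrt2,\qquad f=(1/\sqrt2-a)_+\,e_{n+1}.$$
We have $\|f-f_{n+1}\|\le a$ and $\|f-f_k\|\le b$ for $k\le n$, as required. The case $a=b$ is Jung's classical bound.

(ii) Write $F=\nabla g$ and $s_k=g(u_k)$. Strong convexity and (3.2) give, for $k<l$,
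$$\tfrac12\|u_k-u_l\|^2\le\min\{s_l-s_k,\ 1-(s_l-s_k)\}=\operatorname{dist}(s_l-s_k,\mathbb Z).$$
We use the classical embedding of the circle into $L^2(0,1)$ by half-circles:
$$f_k(t)=\tfrac12\operatorname{sgn}\cos\bigl(2\pi(t-s_k)\bigr).$$
Then $\|f_k\|=1/2$ and $\|f_k-f_l\|^2=2\operatorname{dist}(s_l-s_k,\mathbb Z)$. For $f=(1-2a)_+f_{n+1}$ we have $\|f-f_{n+1}\|\le a$ and
$$\|f-f_k\|\le\max\{1-a,1/2\}\le b.$$
Lemma 2.3 applies again.

(iii) Let $r$ be the radius of the smallest ball containing $u_1,\dots,u_{n+1}$. Its center is a convex combination of the points $u_k$ on its boundary. Let $u$ be the $1$-periodic step function that takes these values on $[0,1)$, in increasing order of index, on intervals whose lengths are the weights of that combination. Its Fourier coefficients in the complexification of $H$ satisfy $\sum_{j\ne0}\|\widehat u(j)\|^2=r^2$.

For $0\le t\le1$, define
$$Q(t)=\int_0^1\langle Fu(s),u(s)-u(s+t)\rangle\,ds.$$
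By (3.2), the integrand is at most $0$ when $s+t<1$, and at most $1$ otherwise. Thus $Q(t)\le t$.

Let $T$ be the linear part of $F$, and put $\zeta_j=\langle T\widehat u(j),\widehat u(j)\rangle$. Parseval's identity gives
$$Q(t)=\sum_{j\ne0}\zeta_j\bigl(1-e^{-2\pi ijt}\bigr),\qquad\operatorname{Re}\zeta_j\ge\|\widehat u(j)\|^2\ge|\zeta_j|/\kappa.$$
The distance from $\pm i/(2\pi)$ to the sector $\{\zeta:\operatorname{Re}\zeta\ge|\zeta|/\kappa\}$ is $1/(2\pi\kappa)$. Therefore
$$\frac12-r^2\ge\int_0^1(t-Q(t))\,dt\ge\left|\int_0^1(t-Q(t))e^{2\pi it}\,dt\right|=\left|\frac1{2\pi i}+\zeta_1\right|\ge\frac1{2\pi\kappa}.$$
Hence $r\le b$, and the center of the ball lies in $W_n$. □

We now construct the problems used for the lower bounds. Fix $N\ge1$. We choose an $N$-dimensional Euclidean space $V$, unit vectors $v_1,\dots,v_N\in V$, and a linear map $T$ on $V$ in one of two ways. In both, $v_0=0$.

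**Configuration I.** Let $V$ be the zero-sum subspace of $\mathbb R^{N+1}$, and let $v_j=(e_j-e_0)/\sqrt2$. Thus $v_0,\dots,v_N$ form a regular simplex with unit edges. Let $S$ be the cyclic shift $Se_j=e_{j-1}$, and put $T=2(I-S)^{-1}$ on $V$. Inverses of this kind are studied in [1].

The map $T$ is normal. Its eigenvalues are $2/(1-\zeta)$, where $\zeta^{N+1}=1$ and $\zeta\ne1$, and each has real part $1$. Hence
$$\langle Tv,v\rangle=\|v\|^2,\qquad\|T\|=1/\sin\frac{\pi}{N+1}.$$
Since $(I-S)(e_1+\dots+e_j)=e_j-e_0$, the vector $Tv_j$ is the projection of $\sqrt2(e_1+\dots+e_j)$ onto $V$. Thus

$$\langle Tv_j,v_i\rangle=1\quad(1\le i\le j),\qquad\langle Tv_j,v_i\rangle=0\quad(i>j).\tag{3.5}$$

For $N=1$ we have $T=I$.

**Configuration II.** The vectors $v_1,\dots,v_N$ are orthonormal and $T=I$.

For $0<\delta<1/(N+1)$, put
$$s=\sqrt{\delta-(N+1)\delta^2},\qquad t_j=\delta-(N-j)\delta^2,\qquad\eta=\delta/4,\qquad c_k=\eta2^{-k/2}\quad(k\ge1).$$
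Let $\mathcal W$ be the set of finite words in $\mathbb N=\{1,2,\dots\}$, including the empty word. Write the points of
$$H=\mathbb R\times V\times\ell^2(\mathbb N^2)\times\ell^2(\mathcal W)$$
as $x=(t,v,y,z)$, and set
$$C=[0,\delta]\times\operatorname{conv}\{sv_0,\dots,sv_N\}\times B(0,\eta)\times B(0,\eta),\qquad Fx=(t-1,Tv,y,z).$$

Let $\Sigma=(\mathbb N\cup\{\infty\})^{\mathbb N}$, where each factor is the one-point compactification of $\mathbb N$. This is a compact metrizable space. Call $\sigma=(m_k)\in\Sigma$ *proper* if every $m_k$ is finite. The proper sequences form a dense $G_\delta$ set, and the improper ones are dense. With the convention $y_{k,\infty}=0$, define
$$\varphi_\sigma(y)=\sup_k\min\{c_k/2,\ |y_{k,m_k}-c_k|\}.$$
For a word $\nu$ of length $k$, put $d_\nu(\sigma)=1/m_{k+1}$ if $\sigma$ begins with $\nu$, and $d_\nu(\sigma)=1$ otherwise. Here $1/\infty=0$. Define
$$\psi_\sigma(z)=\min\Bigl\{\eta/2,\ \inf_{\nu\in\mathcal W}\max\{d_\nu(\sigma),\|z-\eta e_\nu\|\}\Bigr\}.$$

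For $\omega=(\sigma^1,\dots,\sigma^N)\in\Sigma^N$, put $\sigma^{N+1}=(\infty,\infty,\dots)$ and

$$A_\omega x=(\Phi_\omega(x),0,0,0),\qquad\Phi_\omega(x)=\min_{1\le j\le N}\max\bigl\{\|(t,v)-(t_j,sv_j)\|,\ \varphi_{\sigma^j}(y),\ \psi_{\sigma^{j+1}}(z)\bigr\}.\tag{3.6}$$

**In Configuration I, the variable $z$ and the term $\psi$ are omitted everywhere.**

We say that $\omega$ has *type* $j\in\{0,\dots,N\}$ if its first $j$ components are proper and the others are improper. We say that $x$ *misses* $\sigma=(m_k)$ if $y_{k,m_k}\le c_k/2$ for some $k$. Every point misses every improper sequence.

**Lemma 3.3.** *The problems $(C,A_\omega,F)$ have the following properties.*

*(a) They satisfy (A2), (A4) and (A5), with $\lambda=1$ and $\kappa=\|T\|$. In Configuration I they also satisfy (A3). Moreover, $p=0$ and $\|Fp\|=1$.*

*(b) If $\omega$ has type $j$, then (A1$_\delta$) holds and the $V$-component of $\hat x$ is $sv_j$. For type $0$, we have $\hat x\in S_D$.*

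*(c) If $x$ misses every component of $\omega$, then $A_{\omega'}x=A_\omega x$ for all $\omega'$ near $\omega$.*

*Proof.* (a) The function $\Phi_\omega$ is nonnegative and $1$-Lipschitz. If $\langle A_\omega x,x'-x\rangle>0$, then $t'>t$, so $\langle A_\omega x',x'-x\rangle\ge0$. Each $\varphi_\sigma$ is a uniform limit of continuous functions of finitely many coordinates. This gives (A3) in Configuration I. Condition (A5) follows from the properties of $T$.

Since $\Phi_\omega>0$ on $\{t=0\}$, we have
$$S_D=C\cap\{t=0\},\qquad VI(C,A_\omega)=S_D\cup\{x\in C:\Phi_\omega(x)=0\}.$$
The unit vector $F(0)$ is orthogonal to $S_D$, so $p=0$.

(b) We have $\sum c_k^2=\eta^2$. Therefore $\varphi_\sigma$ has exactly one zero in $B(0,\eta)$ if $\sigma$ is proper, and none otherwise.

For each $z$, at most one word $\nu$ satisfies $\|z-\eta e_\nu\|<\eta/2$. Hence $\psi_\sigma$ has no zero if $\sigma$ is proper. If $\sigma$ is improper, its only zero is $\eta e_\nu$, where $\nu$ is the word preceding the first $\infty$.

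For type $0$, it follows that $VI(C,A_\omega)=S_D$ and $\hat x=0$. For type $j\ge1$, the zeros of $\Phi_\omega$ in $C$ are single points $x^i$ with first two components $(t_i,sv_i)$. They occur for $1\le i\le j$ in Configuration I, and only for $i=j$ in Configuration II.

For $x\in C$,
$$\langle Fx^j,x-x^j\rangle\ge(1-t_j)(t_j-t)+s\langle Tv_j,v\rangle-s^2-4\eta^2.$$
If $x\in S_D$, then $\langle Tv_j,v\rangle\ge0$, and the right side is at least
$$\delta-N\delta^2-s^2-\delta^2/4>0.$$
If $x=x^i$ with $i<j$, then by (3.5) it is at least $(1-\delta)\delta^2-\delta^2/4>0$. Thus $\hat x=x^j$, and $\operatorname{dist}(\hat x,S_D)=t_j\le\delta$.

(c) Suppose that $x$ misses $\sigma$, and let $k$ be the first index with $y_{k,m_k}\le c_k/2$. The $k$th term in $\varphi_\sigma(y)$ equals $c_k/2$ and dominates all later terms. The entries $m_1,\dots,m_{k-1}$ are finite, hence isolated. The set $\{m:y_{k,m}\le c_k/2\}$ is cofinite, hence open. So $\varphi_{\sigma'}(y)=\varphi_\sigma(y)>0$ for $\sigma'$ near $\sigma$.

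For every $c>0$, the function $\sigma\mapsto\max\{c,d_\nu(\sigma)\}$ is locally constant. At most one word affects $\psi_\sigma(z)$, so $\sigma\mapsto\max\{c,\psi_\sigma(z)\}$ is also locally constant. Taking $c=\varphi_{\sigma^j}(y)$ in (3.6) proves (c). □

The next lemma forces a single output to serve all $N+1$ types. Its proof iterates Baire's classical argument for pointwise limits of continuous functions. We write $v(x)$ for the $V$-component of $x$.

**Lemma 3.4.** *Suppose that a method satisfies*
$$\limsup_n\mathbb E\|v(x_n)-sv_j\|<r_j$$
*for every $j\in\{0,\dots,N\}$ and every $\omega$ of type $j$. Then there is $v\in V$ with $\|v-sv_j\|\le r_j$ for all $j$.*

*Proof.* Write $\xi_n^\omega$ and $x_n^\omega$ for the queries and outputs on $A_\omega$, using the same seed for all $\omega$. Let $\mathcal R_l$ be the set of $\omega$ for which, almost surely, each of $\xi_1^\omega,\dots,\xi_l^\omega$ misses every component of $\omega$. Put $\mathcal R_0=\Sigma^N$ and $\mathcal R=\bigcap_l\mathcal R_l$.

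Applying Lemma 3.3(c) to successive queries shows that, if $\omega_i\to\omega\in\mathcal R_l$, then almost surely

$$\xi_{l+1}^{\omega_i}=\xi_{l+1}^\omega\quad\text{and, for }l\ge1,\quad x_l^{\omega_i}=x_l^\omega\qquad\text{for all large }i.\tag{3.7}$$

A *$j$-slice* is a subset of $\Sigma^N$ obtained by fixing the last $N-j$ components at improper values. We claim that $\mathcal R$ is residual in every slice $\Omega$.

For $l\ge0$ and $\epsilon>0$, let $E_{l,\epsilon}$ consist of those $\omega\in\Omega\cap\mathcal R_l$ for which $\xi_{l+1}^\omega$ fails to miss some component of $\omega$ with probability greater than $2\epsilon$. Countably many of these sets cover $\Omega\setminus\mathcal R$. It suffices to show that each is nowhere dense in $\Omega$.

Let a relatively open set $U\subset\Omega$ contain a point $\omega\in E_{l,\epsilon}$. The $y$-component of $\xi_{l+1}^\omega$ is square summable, so there are integers $M_k$ with
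$$\mathbb P\bigl(y_{k,m}>c_k/2\text{ for some }m>M_k\bigr)\le\epsilon2^{-k}.$$
The set $K=\prod_k\{1,\dots,M_k\}$ is closed and nowhere dense in $\Sigma$, and contains no improper sequence. With probability at least $1-\epsilon$, the point $\xi_{l+1}^\omega$ misses every sequence outside $K$.

By (3.7), there is an open neighborhood $U'\subset U$ of $\omega$ on which $\mathbb P(\xi_{l+1}^{\omega'}\ne\xi_{l+1}^\omega)\le\epsilon$. The points of $U'$ with no component in $K$ form a nonempty relatively open set disjoint from $E_{l,\epsilon}$. This proves the claim.

We now descend through the slices, starting with $U_N=\Sigma^N$. Suppose that $U_j$ is a nonempty relatively open subset of a $j$-slice. The points of type $j$ are residual in that slice. Each of them satisfies

$$\mathbb E\|v(x_n^\omega)-sv_j\|\le r_j\quad\text{for all }n\ge n_j\tag{3.8}$$

with some $n_j$ depending on the point. By Baire's theorem, a single $n_j$ works on a dense subset of some nonempty relatively open set $O_j\subset U_j$. By (3.7) and Fatou's lemma, (3.8) then holds at every point of $O_j\cap\mathcal R$, whatever its type.

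If $j\ge1$, density of the improper sequences shows that $O_j$ meets a $(j-1)$-slice. Take the intersection as $U_{j-1}$ and continue.

Finally, $O_0$ consists of one point $\omega\in\mathcal R\cap O_1\cap\dots\cap O_N$. For $n\ge\max_jn_j$, all the inequalities (3.8) hold at this point. Jensen's inequality shows that $v=\mathbb E\,v(x_n^\omega)$ has the required property. □

We first extend the convergence theorem of [10], which is the case $\delta=0$ below. The proof adapts the subsequence argument used there.

**Theorem 3.1.** *Let $H$ be any real Hilbert space, let $\delta\ge0$, and assume (A1$_\delta$) and (A2)–(A5). Every sequence generated by Algorithm 1.1 satisfies*
$$\limsup_{n\to\infty}\|x_n-\hat x\|\le R.$$

*Proof.* Put $h_n=\gamma\alpha_n$ and $a_n=\|x_n-q\|^2$. For large $n$, the map $I-h_nF$ is $(1-\lambda h_n/2)$-Lipschitz. Since $\|w_n-x_n\|\le\varepsilon_n=o(h_n)$, Lemma 2.1 gives
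$$\|x_{n+1}-q\|\le(1-\lambda h_n/2)(\|x_n-q\|+\varepsilon_n)+h_n\|Fq\|.$$
Hence all the sequences are bounded. Expanding Step 4 and using Lemma 2.1 again, we obtain

$$a_{n+1}\le a_n-c\|w_n-y_n\|^2-2h_n\langle Fz_n,z_n-q\rangle+o(h_n).\tag{3.9}$$

Fix $\varrho>\sqrt\Delta+(\kappa+1)\delta$. We claim that there is $\epsilon>0$ such that, for all large $n$,

$$a_n\ge\varrho^2\quad\Longrightarrow\quad a_{n+1}\le a_n-\epsilon h_n.\tag{3.10}$$

Otherwise there is a subsequence along which $a_n\ge\varrho^2$ and $\liminf(a_{n+1}-a_n)/h_n\ge0$. Along it, (3.9) forces $w_n-y_n\to0$. Thus $x_n-y_n\to0$ and $x_n-z_n\to0$, and (3.9) also gives
$$\limsup\langle Fx_n,x_n-q\rangle\le0.$$

Passing to a further subsequence, assume that $x_n\rightharpoonup z$ and $\|x_n-\hat x\|\to r$. Then $r\ge\varrho-\delta$. For $u\in C$, the projection inequality reads
$$\tau_n\langle Aw_n,u-y_n\rangle\ge\langle w_n-y_n,u-y_n\rangle.$$
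It implies $\liminf\langle Ay_n,u-y_n\rangle\ge0$, so $z\in VI(C,A)$ by Lemma 2.2.

Strong monotonicity gives
$$\lambda\|x_n-\hat x\|^2\le\langle Fx_n,x_n-q\rangle+\delta\|Fx_n\|-\langle F\hat x,x_n-\hat x\rangle.$$
By (3.1), $\|Fx_n\|\le\|Fp\|+L_2(\sqrt\Delta+\|x_n-\hat x\|)$. Taking limits and using (1.1), we get
$$r^2\le\Delta+\kappa\delta(\sqrt\Delta+r).$$
Hence $r\le\sqrt\Delta+\kappa\delta<\varrho-\delta$, a contradiction. This proves (3.10).

Since $\sum h_n=\infty$, (3.10) shows that $a_n<\varrho^2$ infinitely often. By (3.9), upward increments of $a_n$ tend to zero, and by (3.10), $a_n$ eventually cannot increase from above $\varrho^2$. Therefore $\limsup a_n\le\varrho^2$. Let $\varrho$ decrease to its lower bound and use $\|q-\hat x\|\le\delta$. □

The following is our main result.

**Theorem 3.2.** *Let $H$ be separable and infinite-dimensional, and let $0\le a\le b$.*

*(i) On the class defined by (A2)–(A5), the pair $(a,b)$ is attainable if and only if*
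$$b^2\ge\frac12+\Bigl(\frac1{\sqrt2}-a\Bigr)_+^2.$$

*(ii) On the subclass in which $F$ is a gradient, it is attainable if and only if $a+b\ge1$.*

*(iii) On the class defined by (A2), (A4) and (A5), it is attainable if and only if $b\ge1$.*

*Every attainable pair is attained by a deterministic method. The conditions in (ii) and (iii) remain necessary if $F$ is required to have the form $Fx=x-x^0$.*

*Proof. Sufficiency.* In (i) and (ii), Algorithm 3.1 is well defined by Lemma 3.2. By Lemma 3.1,
$$\|x_n-\hat x\|\le bR_n+\min_{k\le n}\|u_{k,n}-\hat x\|\to bR.$$
If $\hat x\in S_D$, then $\hat x=p$, and
$$\|x_n-\hat x\|\le aR_n+\|p_n-p\|\to aR.$$
In (iii), output $p_n$. By Lemma 3.1(a) and (3.1), this method attains $(0,1)$.

*Necessity.* All separable infinite-dimensional Hilbert spaces are isometric, so we may use the problems (3.6). Take Configuration I with arbitrary $N$ for (i), Configuration I with $N=1$ for (ii), and Configuration II with arbitrary $N$ for (iii). By Lemma 3.3, these problems belong to the respective classes. In the last two cases $F$ has the form $x-x^0$.

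Fix $N$ and suppose that $(a,b)$ is attainable. For each small $\delta$, all these problems have the same $C$ and $F$, and
$$R=\sqrt\delta+(\|T\|+2)\delta.$$
Lemma 3.4 applies with $r_0=aR+\delta$ and $r_j=bR+\delta$ for $j\ge1$. Divide its conclusion by $s$ and let $\delta\to0$. Since $R/s\to1$ and $V$ is finite-dimensional, we obtain $v\in V$ with

$$\|v\|\le a,\qquad\|v-v_j\|\le b\quad(1\le j\le N).\tag{3.11}$$

For $N=1$, this gives $a+b\ge1$ and proves (ii).

In general, put $\bar v=N^{-1}\sum_{j=1}^Nv_j$. Averaging the squared distances in (3.11) gives
$$b^2\ge1-\|\bar v\|^2+\|v-\bar v\|^2\ge1-\|\bar v\|^2+(\|\bar v\|-a)_+^2.$$
In Configuration I, $\|\bar v\|^2=(N+1)/(2N)$. In Configuration II, $\|\bar v\|^2=1/N$. Letting $N\to\infty$ proves (i) and (iii). □

**Remark 3.2.** The choices $a=0$ and $a=b$ give the two columns of the table in the Introduction. By Theorem 3.1, Algorithm 1.1 attains the optimal pair $(0,1)$ in (i) and (ii) without knowing $\delta$.

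The lower bounds use only $R/\sqrt\delta\to1$ on the hard problems, so they do not depend on the particular lower-order term in (1.2). They also apply to almost sure guarantees. Indeed, $C$ is bounded in (3.6), so replacing $x_n$ by $P_Cx_n$ turns an almost sure error bound into a bound in mean.

The proof of (i) uses growing condition numbers. For affine $F$ this is necessary, and we can identify the first-order dependence on $\kappa$.

**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional, and fix $\kappa\ge1$. Consider the problems satisfying (A2)–(A5) with $F$ affine and $L_2=\kappa\lambda$. Let $b(\kappa)$ be the infimum of the numbers $b$ for which $(b,b)$ is attainable on this class. Then*
$$\frac12-\frac1{2m}\le b(\kappa)^2\le\frac12-\frac1{2\pi\kappa},\qquad m=\left\lfloor\frac{\pi}{\arcsin(1/\kappa)}\right\rfloor.$$
*In particular, $b(\kappa)^2=\frac12-\frac1{2\pi\kappa}+O(\kappa^{-2})$ as $\kappa\to\infty$.*

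*Proof.* The upper bound follows from Lemmas 3.1 and 3.2(iii), as in Theorem 3.2.

For the lower bound, use Configuration I with $N=m-1\ge1$. Then $\|T\|=1/\sin(\pi/m)\le\kappa$, so $L_2=\kappa$ is a valid Lipschitz constant. The argument leading to (3.11), with $a=b$, gives a ball of radius $b$ containing a regular simplex with $m$ vertices and unit edges. Hence $b^2\ge(m-1)/(2m)$. Finally, $m=\pi\kappa+O(1)$. □

We do not determine $b(\kappa)$ exactly for fixed $\kappa>1$. The lower bounds for arbitrary methods are proved only in infinite dimension.

## 4. Examples

The first example shows that Algorithm 1.1 reaches the leading term of Theorem 3.1 already in the plane.

**Example 4.1.** Let $H=\mathbb R^2$, $C=[0,1]^2$ and $0<\delta<1$. Put
$$x^*=(\delta,\sqrt{\delta-\delta^2}),\qquad Ax=(\|x-x^*\|,0),\qquad Fx=x-(1,0).$$
Conditions (A2)–(A5) hold, $S_D=\{0\}\times[0,1]$, and $VI(C,A)=S_D\cup\{x^*\}$. For $v\in[0,1]$,
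$$\langle Fx^*,(0,v)-x^*\rangle=v\sqrt{\delta-\delta^2}\ge0.$$
Hence $\hat x=x^*$, $p=0$ and $\Delta=\delta$.

Start Algorithm 1.1 on the first coordinate axis. The iterates stay on that axis and coincide with those for the restricted problem on $[0,1]$. There the lower-level mapping is positive, and its only solution is the Minty solution $0$. Theorem 3.1, applied to the restricted problem, gives $x_n\to0$. Thus, for every admissible choice of parameters,
$$\lim_{n\to\infty}\|x_n-\hat x\|=\sqrt\delta=\sqrt\Delta.$$

**Example 4.2.** In Configuration I with $N=2$, the map $T$ is $2/\sqrt3$ times a plane rotation through $\pi/6$. This modest rotation already raises the optimal constant to at least $1/\sqrt3$, whereas gradient upper levels of any condition number admit the constant $1/2$. Table 1 lists the bounds of Theorem 3.3, rounded outward.

TABLE 1. Bounds for $b(\kappa)$

| $\kappa$ | $m$ | Lower bound | Upper bound |
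|---|---|---|---|
| $2/\sqrt3$ | 3 | 0.577 | 0.602 |
| $\sqrt2$ | 4 | 0.612 | 0.623 |
| $2$ | 6 | 0.645 | 0.649 |
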